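\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\Root}{\mathsf{Root}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Optimal Rates for Learning a Shared Representation\\ with Joint Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ data owners holds $m$ records in $\R^d$ and wants a personal model built on a common $k$-dimensional linear representation. We determine, up to logarithmic factors, the cost of learning these models under joint differential privacy. Let $m\le d$. For well-conditioned problems, including linear regression and matrix completion, the minimax excess loss is $\min\{1,\ k/m+kd/(\eps n\sqrt m)\}$. For linear prediction with an arbitrary convex Lipschitz loss and arbitrary labels, measured against representations of squared Frobenius norm $k$, it is the square root of this quantity. We also determine both rates for $m>d$. The algorithms run in polynomial time and need no task diversity, incoherence or eigenvalue gap. They rest on one stability property: after entropy regularization, the matrix square root of the solution of a convex relaxation has small sensitivity. The matching lower bounds apply to every jointly private algorithm.
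\end{abstract}

\section{Introduction}

A common way for data owners to benefit from each other's data is to train one feature map together and let each owner fit a small predictor on top of it. Joint differential privacy (joint-DP) \cite{KPRU14} suits this arrangement. It lets an owner's predictor depend freely on her own records, and limits what all the other predictors reveal about them.

Jain et al.\ \cite{JRS21} introduced this problem for linear regression with a shared low-dimensional embedding. Huang et al.\ \cite{HJL23} moved to general losses that are jointly convex in the shared and personal parameters, and asked for better upper bounds and for lower bounds. Joint convexity excludes a learned feature map, even a linear one, because the prediction is then a product of shared and personal parameters. For learned feature maps, the efficient algorithms of \cite{JRS21,SYK23,SZB25} need the squared loss, a correctly specified model, and tasks that cover every direction of the representation. To our knowledge the optimal error was not known even for regression.

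This paper finds the optimal error for linear feature maps.

\subsection{Our Contributions}

\paragraph{Problem setting.}
Owner $j\in[n]$ has a dataset $S_j$ of $m$ independent records from a distribution $\mathcal P_j$, and receives a model $\hat w_j\in\R^d$. Her population loss is $f_j(w)=\E_{z\sim\mathcal P_j}h(w,z)$. We write $\avg$ for $\frac1n\sum_{j=1}^n$. The \emph{excess loss} against benchmark models $w_1^*,\dots,w_n^*$ is
\[
\E\,\avg\big(f_j(\hat w_j)-f_j(w_j^*)\big).
\]
Throughout, $d\ge2$ and $1\le k\le d$. Call a random vector $\xi\in\R^d$ \emph{standard} if $\E\,\xi\xi^\top\preceq I$ and $\E\,e^{\|\xi\|/\sqrt d}\le4$. Examples are $\mathcal N(0,I)$ and $\sqrt d\,e_i$ for a uniform index $i$. We study two settings.

\begin{itemize}
\item \textbf{Setting A (Lipschitz losses).} A record is $z=(a,y)$ with $a$ standard. The loss is $h(w,z)=\psi(\langle a,w\rangle,y)$, with $\psi(\cdot,y)$ convex and $1$-Lipschitz. Nothing is assumed about the labels. The benchmark is any family $w_j^*=Ux_j$ with
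\[
\|U\|_F^2\le k,\qquad \|x_j\|\le1,\qquad\|w_j^*\|\le1,
\]
where $U$ has any number of columns. This includes all models of norm at most $1$ in a common $k$-dimensional subspace.

\item \textbf{Setting B (well-conditioned losses).} Each $f_j$ is $1$-smooth and $(1/\kappa)$-strongly convex. The minimizers $w_j^*$ have norm at most $1$ and lie in a common unknown $k$-dimensional subspace. For $\|w\|\le1+\sqrt\kappa$, the vector $(\nabla h(w,z)-\nabla f_j(w))/\kappa$ has mean zero and is standard.
\end{itemize}

Setting A covers the hinge, logistic and absolute losses. Setting B, with constant $\kappa$, covers least squares with sub-Gaussian features whose well-conditioned covariances are unknown and differ between owners. It also covers completion of a rank-$k$ matrix with bounded entries, one row per owner (Appendix~\ref{app:examples}).

\paragraph{Owner-Level Joint Differential Privacy.}
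We protect an owner's entire dataset, as in \cite{JRS21,SZB25,JTT18}. In the terminology of \cite{HJL23} this is the case of one user per owner, and it implies user-level joint-DP for any number of users. Our algorithms work in the billboard model: a trusted server publishes differentially private messages, and each owner computes her model from these and her own data.

\paragraph{Our Theoretical Results.}
Put
\begin{equation}\label{eq:rates}
\rho=\min\Big\{1,\sqrt{\frac dm}\Big\},\qquad \omega=\frac{kd}{\eps n\sqrt m}.
\end{equation}
Here $\rho$ is the accuracy that an owner can reach alone, and $\omega$ measures the cost of privacy.

\begin{theorem}[Minimax rates, informal]\label{thm:informal}
Let $0<\eps\le1$ and $0<\delta\le\eps/\sqrt d$, and let $\kappa$ be a sufficiently large constant. Up to factors polylogarithmic in $nmd/\delta$, the minimax errors under $(\eps,\delta)$ joint-DP are:
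\begin{center}
\begin{tabular}{ll}
\toprule
Setting A, excess loss & $\min\big\{\rho,\ \sqrt{k/m+\rho\,\omega}\big\}$\\[2pt]
Setting B, excess loss & $\min\big\{\rho^2,\ k/m+\rho\,\omega\big\}$\\[2pt]
Setting B, mean distance $\E\avg\|\hat w_j-w_j^*\|$ & $\min\big\{\rho,\ \sqrt{k/m}+\omega\big\}$\\
\bottomrule
\end{tabular}
\end{center}
Each is attained by a polynomial-time billboard algorithm.
\end{theorem}

The formal statements are Theorems~\ref{thm:A}, \ref{thm:B} and~\ref{thm:lower}. They place no restriction on how $n$, $m$ and $d$ compare.

\paragraph{Technique.}
A representation $U$ matters only through $D=UU^\top$, and the training problem is convex in $D$. The natural private approach perturbs second-moment matrices of the owners' gradients. These gradients have norm about $\sqrt{d/m}$, so that approach pays for a sensitivity proportional to $d/m$. We instead perturb $D^{1/2}$, in which each owner's objective has Lipschitz constant about $\sqrt{d/m}$. The problem is not convex in $D^{1/2}$, but the matrix entropy is convex in $D$ and grows quadratically in the distance between square roots. This is enough to bound the sensitivity.

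\subsection{Related Work}

The closest papers are \cite{JRS21,SYK23,SZB25}, which analyze private alternating minimization and gradient methods for regression. The best bound known to us is that of Snedeker, Zhou and Bassily \cite{SZB25}. Its privacy term is of order $kd^2/(\eps n)^2$ times an inverse power of a task-diversity parameter. Since $2\omega\le k/m+kd^2/(\eps n)^2$, our bound in Setting B is at least as good at constant label noise, up to logarithms, and has no diversity factor. It is also nontrivial with a factor $\sqrt{m/k}$ fewer owners. For general Lipschitz losses, \cite{JRS21} give an exponential-time algorithm with a privacy term of order $kd/(\eps n)$. Our bound in Setting A is always $\tO(\sqrt{k/m}+\sqrt k\,d/(\eps n))$. Jointly convex personalization is studied in \cite{HJL23,BWD22}. Aliakbarpour et al.\ \cite{ABS25} show that general joint-DP can be more powerful than the billboard model. For the problems here it is not.

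For matrix completion of constant rank at constant $\eps$, the private Frank--Wolfe method of \cite{JTT18} is consistent when $m\ge\sqrt d$ and $n\gg d^{5/4}$. Our results show that at $m=\sqrt d$ the threshold is $n\approx d^{3/4}$. Chien et al.\ \cite{CJK21} analyze private alternating least squares for incoherent, well-conditioned matrices. Such additional assumptions can permit errors below our minimax rate. Private PCA has been studied for worst-case data \cite{DTTZ14} and for identically distributed data with an eigenvalue gap \cite{LKJO22}.

We use several existing ideas. The convex formulation in $D$ comes from multi-task feature learning \cite{AEP08,BHKL19}, and norm-bounded representations are analyzed without privacy in \cite{MPR16}. Output perturbation of a regularized minimizer is from \cite{CMS11}. Entropy regularization over relaxed projections appears in \cite{WK08}, and greedy growth of a subspace in \cite{SGS11}. The lower bounds use fingerprinting \cite{BUV14,KLSU19} in its score form \cite{CWZ23}.

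\section{Preliminaries}

Random variables $X,Y$ are \emph{$(\eps,\delta)$-indistinguishable} if $\Pr[X\in E]\le e^\eps\Pr[Y\in E]+\delta$ for every event $E$, and likewise with $X$ and $Y$ exchanged.

\begin{definition}[DP and joint-DP]
Inputs $S,S'$ are \emph{$j$-neighbors} if they differ only in $S_j$. An algorithm $\A$ is $(\eps,\delta)$-DP if $\A(S)$ and $\A(S')$ are $(\eps,\delta)$-indistinguishable for all $j$ and all $j$-neighbors. It is $(\eps,\delta)$ joint-DP if this holds for $\A_{-j}$, the outputs of all owners other than $j$.
\end{definition}

We use three standard facts \cite{DR14,HHR14}. Adding $\mathcal N(0,\sigma^2I)$ to a function of $\ell_2$-sensitivity $\Delta$ is $(\eps,\delta)$-DP when $\eps\le1$ and $\sigma=\Delta\sqrt{2\ln(2/\delta)}/\eps$. Privacy parameters add under adaptive composition. A billboard algorithm whose published messages are $(\eps,\delta)$-DP is $(\eps,\delta)$ joint-DP.

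\paragraph{Notation.}
For matrices, $\|\cdot\|$ is the operator norm. The map $\clip_G$ is the projection onto the Euclidean ball of radius $G$ about $0$. We always take $0<\eps\le1$ and $0<\delta<1$. The notation $\tO$ hides factors polynomial in $\ln(nmd/\delta)$ and, in Setting B, in $\kappa$. From \eqref{eq:rates},
\begin{equation}\label{eq:dominate}
\frac{kd}{nm}\le\rho\,\omega,\qquad \sqrt{\frac{kd}{nm}}\le\sqrt{\frac km}+\omega .
\end{equation}
The next lemma is proved in Appendix~\ref{app:conc}.

\begin{lemma}[Concentration]\label{lem:conc}
For $1\le b\le m$ there is an explicit $G_b$ with $2\sqrt{d/b}\le G_b=\tO(\sqrt{d/b})$ such that the following holds. Let $\xi_1,\dots,\xi_n$ be independent, each an average of $b$ independent mean-zero standard vectors. Then, for $q\in\{0,1,2\}$,
\[
\E\big[\|\xi_j\|^q\,\mathbf 1\{\|\xi_j\|>G_b/2\}\big]\le \frac{G_b^q}{(nmd)^{3}},
\qquad
\E\big\|\avg\xi_j\xi_j^\top\big\|=\tO\Big(\frac1b+\frac d{nb}\Big).
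\]
\end{lemma}

\section{$(\eps,\delta)$ Joint-DP Algorithms}

\subsection{Joint-DP by Square-Root Stability}

Let $\K$ be a nonempty compact convex set of positive semidefinite $d\times d$ matrices of trace $k$. Call $\phi:\K\to\R$ \emph{$\Lambda$-admissible} if it is convex and
\[
|\phi(D)-\phi(D')|\le\Lambda\,\|D^{1/2}-D'^{1/2}\|_F\qquad\text{for all }D,D'\in\K.
\]
Both learning algorithms use the following mechanism, in which owner $j$ supplies $\phi_j$.

\begin{algorithm}[h]
\caption{$\Root$: Square-Root Perturbation}
\begin{algorithmic}[1]
\STATE \textbf{Input:} set $\K$, $\Lambda$-admissible $\phi_1,\dots,\phi_n$, weight $\lambda>0$, parameters $(\eps,\delta)$
\STATE $D\leftarrow\argmin_{D\in\K}\ \avg\phi_j(D)+\lambda\tr(D\ln D)$, and $V\leftarrow D^{1/2}$
\STATE $\sigma\leftarrow\Lambda\sqrt{2\ln(2/\delta)}/(\eps n\lambda)$
\STATE \textbf{Return} $\widetilde V=V+\sigma Z$, where $Z\in\R^{d\times d}$ has independent $\mathcal N(0,1)$ entries
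\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:root}
$\Root$ is $(\eps,\delta)$-DP with respect to replacing one $\phi_j$ by another $\Lambda$-admissible function. Moreover,
\[
\|V\|_F^2=k,\qquad \avg\phi_j(D)\le\min_{D'\in\K}\avg\phi_j(D')+\lambda k\ln d,\qquad \E\|\widetilde V-V\|\le2\sigma\sqrt d .
\]
\end{theorem}

The proof uses the known inequality between quantum relative entropy and Hellinger distance. We include its short derivation.

\begin{lemma}[Growth in the square root]\label{lem:growth}
Let $J(D)=F(D)+\lambda\tr(D\ln D)$ with $F$ convex, and let $A$ minimize $J$ over $\K$. Then $J(B)\ge J(A)+\lambda\|B^{1/2}-A^{1/2}\|_F^2$ for every $B\in\K$.
\end{lemma}

\begin{proof}
For $\beta,\mu>0$, the inequality $-\ln x\ge1-x$ at $x=\sqrt{\mu/\beta}$ gives $\beta\ln(\beta/\mu)-\beta+\mu\ge(\sqrt\beta-\sqrt\mu)^2$. Let $B,M$ be positive definite, with eigenpairs $(\beta_i,u_i)$ and $(\mu_l,v_l)$. Then
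\begin{align*}
\mathcal D(B\|M)&:=\tr(B\ln B-B\ln M-B+M)
=\sum_{i,l}\langle u_i,v_l\rangle^2\Big(\beta_i\ln\frac{\beta_i}{\mu_l}-\beta_i+\mu_l\Big)\\
&\ge\sum_{i,l}\langle u_i,v_l\rangle^2(\sqrt{\beta_i}-\sqrt{\mu_l})^2=\|B^{1/2}-M^{1/2}\|_F^2 .
\end{align*}
For positive definite $A,B$ and $M=(1-t)A+tB$ with $0<t<1$, it follows that
\begin{align*}
(1-t)\tr(A\ln A)+t\tr(B\ln B)-\tr(M\ln M)&=(1-t)\mathcal D(A\|M)+t\,\mathcal D(B\|M)\\
&\ge t\|B^{1/2}-M^{1/2}\|_F^2 .
\end{align*}
The inequality between the outer terms extends to semidefinite matrices by continuity. For the minimizer $A$, convexity of $F$ now gives
\[
J(A)\le J(M)\le(1-t)J(A)+tJ(B)-\lambda t\|B^{1/2}-M^{1/2}\|_F^2 .
\]
Subtract $(1-t)J(A)$, divide by $t$, and let $t\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:root}]
Let $J,J'$ be the objectives for two neighboring inputs, with minimizers $D,D'$ and square roots $V,V'$. Applying Lemma~\ref{lem:growth} to both and adding,
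\[
2\lambda\|V-V'\|_F^2\le(J-J')(D')-(J-J')(D)\le\frac{2\Lambda}n\|V-V'\|_F .
\]
So $V$ has sensitivity $\Lambda/(n\lambda)$, which proves privacy. On $\K$, the function $\tr(D\ln D)$ lies between $k\ln(k/d)$ and $k\ln k$, which gives the bound on $\avg\phi_j(D)$. Finally, $\|V\|_F^2=\tr D=k$, and $\E\|Z\|\le2\sqrt d$ \cite{Ver18}.
\end{proof}

\paragraph{Running time.}
We describe the algorithms with exact minimizers. By Lemma~\ref{lem:growth}, a feasible point with optimization error at most $\Lambda^2/(n^2\lambda)$ has square root within $\Lambda/(n\lambda)$ of $V$. It can be used in place of $D$ if $\sigma$ is tripled. All optimization problems below are convex, and inverse-polynomial accuracy suffices in the utility proofs. The algorithms therefore run in polynomial time, given values and subgradients of $h$.

\subsection{Lipschitz Losses}

Assume $m\ge2$, since for $m=1$ the zero model attains the stated bound. Let $b=\lfloor m/2\rfloor$ and $G=G_b$. Let $\hat f_j$ and $\hat f_j'$ be owner $j$'s empirical losses on two disjoint sets of $b$ records. The algorithm lets a model leave the shared representation at a price per unit distance. This bounds every owner's influence on arbitrary data. When $m>d$, it also lets owners correct the privacy noise themselves.

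\begin{algorithm}[h]
\caption{$\A_{\mathsf{Lip}}$: Joint-DP Learning for Lipschitz Losses}
\begin{algorithmic}[1]
\STATE $\K\leftarrow\{D\succeq0:\tr D=k\}$, and $\phi_j(D)\leftarrow\min_{\|w\|\le1,\ \|x\|\le1}\ \hat f_j(w)+2G\|w-D^{1/2}x\|$
\STATE Obtain $\widetilde V$ from $\Root$ with $\Lambda=2G$, $\lambda=\sqrt{\rho\omega}/k$ and parameters $(\eps,\delta)$
\STATE Publish $\widehat V\in\argmin\{\|M-\widetilde V\|:\|M\|_F^2\le k\}$
\STATE Owner $j$ minimizes $\hat f_j'(w)+G\|w-\widehat Vx\|$ over $\|w\|\le3\sqrt k$, $\|x\|\le1$, and \textbf{returns} $\hat w_j=w$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Setting A]\label{thm:A}
$\A_{\mathsf{Lip}}$ is $(\eps,\delta)$ joint-DP. In Setting A its excess loss is $\tO(\sqrt{k/m+\rho\,\omega})$ against every benchmark.
\end{theorem}

The other term $\rho$ in Theorem~\ref{thm:informal} needs no collaboration. Each $f_j$ is $1$-Lipschitz because $\E|\langle a,v\rangle|\le\|v\|$, so the zero model has excess loss at most $1$. Local projected SGD on the unit ball has excess loss $O(\sqrt{d/m})$ because $\E\|a\|^2\le d$.

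\begin{lemma}[Generalization]\label{lem:gen}
Let
\[
\Gamma=\E\sup\ \avg\big(f_j(w_j)-\hat f_j(w_j)-G\|w_j-Mx_j\|\big),
\]
where the supremum is over $\|M\|_F^2\le k$, $\|x_j\|\le1$ and $\|w_j\|\le3\sqrt k$. Then $\Gamma=\tO(\sqrt{k/m+kd/(nm)})$.
\end{lemma}

\begin{proof}
We use the contraction inequality with an offset \cite{MZ03}. For independent uniform signs $\sigma_i$, $1$-Lipschitz functions $\psi_i$, and real functions $c,t_i$ of a parameter $\theta$,
\[
\E\sup_\theta\Big[c(\theta)+\sum_i\sigma_i\psi_i(t_i(\theta))\Big]\le\E\sup_\theta\Big[c(\theta)+\sum_i\sigma_it_i(\theta)\Big].
\]
Symmetrize with a ghost sample, assigning half of the penalty to each sample, and then apply this inequality. With $\xi_j=\frac1b\sum_{i\le b}\sigma_{ij}a_{ij}$ we get
\[
\Gamma\le\E\sup\ \avg\big(2\langle\xi_j,w_j\rangle-G\|w_j-Mx_j\|\big).
\]
Since $\|w_j-Mx_j\|\le4\sqrt k$, the $j$th term is at most $2\|M^\top\xi_j\|+4\sqrt k\,(2\|\xi_j\|-G)_+$. By Cauchy--Schwarz, $\avg\|M^\top\xi_j\|\le\sqrt k\,\|\avg\xi_j\xi_j^\top\|^{1/2}$. Lemma~\ref{lem:conc} bounds both expectations.
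\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
\emph{Privacy.} A vector $v$ equals $D^{1/2}x$ for some $\|x\|\le1$ exactly when $vv^\top\preceq D$. This constraint is convex in $(v,D)$. So $\phi_j$ is a partial minimum of a jointly convex problem, and is convex. By its definition it is $2G$-Lipschitz in $D^{1/2}$ on every dataset. Theorem~\ref{thm:root} applies, and $\widehat V$ is a function of $\widetilde V$.

\emph{Utility.} Fix a benchmark $w_j^*=Ux_j^*$, and choose $D^*\succeq UU^\top$ of trace $k$. Then $w_j^*w_j^{*\top}\preceq D^*$, so $\phi_j(D^*)\le\hat f_j(w_j^*)$. Let $D,V$ be the matrices computed inside $\Root$, and let $(w_j,x_j)$ attain $\phi_j(D)$. By Theorem~\ref{thm:root},
\[
\avg\big(\hat f_j(w_j)+2G\|w_j-Vx_j\|\big)\le\avg\hat f_j(w_j^*)+\lambda k\ln d .
\]
Lemma~\ref{lem:gen} turns this into
\begin{equation}\label{eq:A1}
\E\avg\big(f_j(w_j)+G\|w_j-Vx_j\|\big)\le\avg f_j(w_j^*)+\lambda k\ln d+\Gamma .
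\end{equation}

Put $\bar w_j=w_j$ if $G\le1$, and $\bar w_j=w_j+(\widehat V-V)x_j$ otherwise. In both cases $\|\bar w_j\|\le3\sqrt k$. As $f_j$ is $1$-Lipschitz,
\begin{equation}\label{eq:A2}
f_j(\bar w_j)+G\|\bar w_j-\widehat Vx_j\|\le f_j(w_j)+G\|w_j-Vx_j\|+\min\{1,G\}\,\|\widehat V-V\| .
\end{equation}
The pair $(\bar w_j,x_j)$ is feasible in line 4 and independent of $\hat f'_j$. Applying Lemma~\ref{lem:gen} to the second sample gives
\begin{equation}\label{eq:A3}
\E\avg f_j(\hat w_j)\le\Gamma+\E\avg\big(f_j(\bar w_j)+G\|\bar w_j-\widehat Vx_j\|\big).
\end{equation}
Finally, $V$ is feasible in line 3, so $\E\|\widehat V-V\|\le2\,\E\|\widetilde V-V\|\le4\sigma\sqrt d=\tO(\omega/(k\lambda))$. Combining \eqref{eq:A1}--\eqref{eq:A3}, the excess loss is at most
\[
2\Gamma+\lambda k\ln d+\tO\Big(\frac{\rho\,\omega}{k\lambda}\Big).
\]
The choice of $\lambda$ and \eqref{eq:dominate} finish the proof.
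\end{proof}

\subsection{Well-Conditioned Losses}

In Setting B the server grows a public subspace. In each round it adds directions that capture much of the owners' gradients, and each owner takes a gradient step within the subspace. We measure captured gradient by a Huber-type function with scale $s>0$:
\[
\varphi(v)=2s\big(\sqrt{s^2+v}-s\big),\qquad v\ge0 .
\]
The choice of $s$ decides whether the algorithm minimizes the mean squared distance or the mean distance. The other parameters are
\begin{gather*}
R=1+\sqrt\kappa,\qquad H=1+\ln\big((R+1)^2m\big),\qquad \vartheta=\frac1{516\kappa^4},\qquad \nu_0=\frac1{256\kappa^2},\\
T=\big\lceil H\vartheta^{-2}\ln(2m)\big\rceil,\qquad b=\Big\lfloor\frac m{3T}\Big\rfloor,\qquad G=\kappa G_b,\qquad K=\min\big\{d,\lceil4k/\nu_0^2\rceil\big\}.
\end{gather*}
If $m<3T$, the zero model attains the bounds below, so assume $b\ge1$. A \emph{fresh gradient} is an average of $\nabla h$ over $b$ unused records. We call $\Root$ with $\Lambda=2sG$ and parameters $(\eps/T,\delta/T)$, and choose $\lambda$ so that its noise level satisfies $4\sigma\sqrt d=\nu_0/2$. This gives
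\begin{equation}\label{eq:lambda}
\lambda k=\tO(s\,\omega).
\end{equation}

\begin{algorithm}[h]
\caption{$\A_{\mathsf{Sub}}(s)$: Joint-DP Subspace Descent}
\begin{algorithmic}[1]
\STATE $\K\leftarrow\{0\preceq D\preceq I:\tr D=k\}$, $\mathcal U\leftarrow\{0\}$, and $w_j,\tilde w_j\leftarrow0$ for all $j$
\FOR{$t=1,\dots,T$}
\STATE Owner $j$ sets $y_j\leftarrow\clip_G(\text{fresh gradient at }w_j)$ and $\phi_j(D)\leftarrow-\varphi(y_j^\top Dy_j)$
\STATE Publish $\widetilde V$ from $\Root$, and add its top $K$ right singular vectors to the subspace $\mathcal U$
\STATE $w_j\leftarrow\clip_R\big(w_j-P_{\mathcal U}(\text{fresh gradient at }w_j)\big)$, where $P_{\mathcal U}$ projects onto $\mathcal U$
\STATE $\tilde w_j\leftarrow\clip_R\big(\tilde w_j-(\text{fresh gradient at }\tilde w_j)\big)$
\ENDFOR
\STATE Owner $j$ \textbf{returns} the projection $\hat w_j$ of $w_j$ onto the ball of radius $\kappa G$ about $\tilde w_j$
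\end{algorithmic}
\end{algorithm}

\begin{theorem}[Setting B]\label{thm:B}
$\A_{\mathsf{Sub}}(s)$ is $(\eps,\delta)$ joint-DP. In Setting B, the errors $\Delta_j=\|\hat w_j-w_j^*\|$ satisfy
\begin{equation}\label{eq:huber}
\E\avg\min\{\Delta_j^2,\ s\Delta_j\}=\tO\Big(\frac km+\frac{kd}{nm}+s\,\omega\Big).
\end{equation}
For $s=\rho$, both $\E\avg\Delta_j^2$ and the excess loss are $\tO(\min\{\rho^2,\ k/m+\rho\,\omega\})$. For $s=\sqrt{k/m+kd/(nm)}$, we have $\E\avg\Delta_j=\tO(\min\{\rho,\ \sqrt{k/m}+\omega\})$.
\end{theorem}

We first record the properties of $\varphi$. It is increasing and concave, with $\varphi(0)=0$ and $\varphi'(v)=s/\sqrt{s^2+v}$. Hence it is subadditive, and $\varphi(cv)\le c\varphi(v)$ for $c\ge1$. The map $t\mapsto\varphi(t^2)$ is convex and $2s$-Lipschitz. For $u,v\ge0$ and $0\le\theta\le1$,
\begin{gather}
\tfrac23\min\{v,s\sqrt v\}\le\varphi(v)\le v,\qquad\varphi(\theta^2v)\le\theta\varphi(v),\label{eq:phi1}\\
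\varphi'(v)\,u\ge\theta\varphi(u)-\theta^2\varphi(v).\label{eq:phi2}
\end{gather}
The first bounds in \eqref{eq:phi1} follow from $\varphi(v)=2sv/(\sqrt{s^2+v}+s)$, and the last from convexity of $\varphi(t^2)$. For \eqref{eq:phi2} with $\theta>0$, concavity gives $\varphi(u)\le\varphi(\theta^2v)+\varphi'(\theta^2v)u\le\theta\varphi(v)+\varphi'(v)u/\theta$.

In the next two lemmas we fix a round and condition on all earlier rounds. Let $w_j$ be the current iterate, and put
\[
g_j=\nabla f_j(w_j),\qquad \bar g_j=\clip_G(g_j),\qquad e_j=2\big(f_j(w_j)-f_j(w_j^*)\big),\qquad\bar e_j=\min\{e_j,G^2\}.
\]
Smoothness and strong convexity give
\begin{equation}\label{eq:cond}
\|g_j\|^2\le e_j\le\kappa\|g_j\|^2,\qquad \|w_j-w_j^*\|^2/\kappa\le e_j\le\|w_j-w_j^*\|^2 .
\end{equation}
Let $P$ and $P_+$ project onto $\mathcal U$ before and after line 4.

\begin{lemma}[Captured gradient]\label{lem:capture}
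Let $A=\avg\varphi(\|\bar g_j\|^2)$ and $B=\avg\varphi(\|P_+\bar g_j\|^2)$. Then
\[
A\le258\kappa^2(\E B+\mathcal E)\qquad\text{for a deterministic }\ \mathcal E=\tO\Big(\frac km+\frac{kd}{nm}+s\,\omega\Big).
\]
\end{lemma}

\begin{proof}
Let $\mathcal U$ be the subspace before line 4, and let $\mathcal U^*$ be the subspace containing the $w_j^*$. Let $Q$ be a rank-$k$ orthogonal projection whose range contains the orthogonal complement of $\mathcal U$ in $\mathcal U+\mathcal U^*$. We have $w_j-w_j^*\in\mathcal U+\mathcal U^*$ and
\[
\langle g_j,w_j-w_j^*\rangle\ge\|w_j-w_j^*\|^2/\kappa\ge\|g_j\|\,\|w_j-w_j^*\|/\kappa .
\]
Therefore $\|g_j\|^2\le\kappa^2(\|Pg_j\|^2+\|Qg_j\|^2)$. The same holds for $\bar g_j$, which is a multiple of $g_j$. Thus
\begin{equation}\label{eq:B1}
A\le\kappa^2\big(B+\avg\varphi(\|Q\bar g_j\|^2)\big).
\end{equation}

Write $y_j=\clip_G(g_j+\xi_j)=\hat\gamma_j(g_j+\xi_j)$ and $\bar g_j=\gamma_jg_j$, where $\xi_j$ is the sampling noise and $\gamma_j,\hat\gamma_j\in(0,1]$ are the clipping factors. If $\|\xi_j\|\le G/2$, then $\hat\gamma_j/\gamma_j\in[2/3,2]$. So for every matrix $M$ with $\|M\|\le1$,
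\begin{equation}\label{eq:B2}
\|My_j\|^2\le8(\|M\bar g_j\|^2+\eta_j),\qquad\|M\bar g_j\|^2\le8(\|My_j\|^2+\eta_j),
\end{equation}
where $\eta_j=\|M\xi_j\|^2+G^2\mathbf 1\{\|\xi_j\|>G/2\}$. When the indicator is $1$, these hold because $\|y_j\|,\|\bar g_j\|\le G$. Uniformly over $\|M\|_F^2\le k$,
\[
\avg\eta_j\le N:=k\,\|\avg\xi_j\xi_j^\top\|+G^2\avg\mathbf 1\{\|\xi_j\|>G/2\},
\]
and $\E N=\tO(k/m+kd/(nm))$ by Lemma~\ref{lem:conc}.

Let $V$ be the matrix inside $\Root$, so that $\|V\|\le1$. Apply \eqref{eq:B2} with $M=Q$, then Theorem~\ref{thm:root} with $Q\in\K$, then \eqref{eq:B2} with $M=V$:
\begin{align}
\avg\varphi(\|Q\bar g_j\|^2)&\le8\avg\varphi(\|Qy_j\|^2)+8N\notag\\
&\le8\avg\varphi(\|Vy_j\|^2)+8\lambda k\ln d+8N\notag\\
&\le64\avg\varphi(\|V\bar g_j\|^2)+8\lambda k\ln d+72N.\label{eq:B3}
\end{align}

Let $\nu=\|V(I-P_+)\|\le1$. If $K=d$ then $\nu=0$. Otherwise the $(K+1)$st singular value of $V$ is at most $\sqrt{k/K}$, and Weyl's inequality gives
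\[
\nu\le\|\widetilde V(I-P_+)\|+\|\widetilde V-V\|\le\sqrt{k/K}+2\|\widetilde V-V\| .
\]
In both cases $\E\nu\le\nu_0$. Since $\|V\bar g_j\|^2\le2\|P_+\bar g_j\|^2+2\nu^2\|\bar g_j\|^2$, inequality \eqref{eq:phi1} gives $\avg\varphi(\|V\bar g_j\|^2)\le2B+2\nu A$. With \eqref{eq:B1} and \eqref{eq:B3},
\[
A\le\kappa^2\big(129B+128\nu A+8\lambda k\ln d+72N\big).
\]
The conditioning fixes $A$, and $128\kappa^2\nu_0=1/2$. Take expectations, rearrange, and use \eqref{eq:lambda}.
\end{proof}

An owner whose gradient is clipped counts for less in the server's objective. We account for this with a potential that grows logarithmically above $G^2$:
\[
\Psi(e)=\begin{cases}\varphi(e),&e\le G^2,\\ \varphi(G^2)+G^2\varphi'(G^2)\ln(e/G^2),&e>G^2.\end{cases}
\]
It is concave, and $\Psi'(e_j)=c_j\varphi'(\bar e_j)\in(0,1]$ with $c_j=\min\{1,G^2/e_j\}$. We have $e_j\le(R+1)^2$, $G^2\ge1/m$ and $G^2\varphi'(G^2)\le\varphi(G^2)$. Hence
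\begin{equation}\label{eq:Psi}
\varphi(\bar e_j)\le\Psi(e_j)\le H\varphi(\bar e_j).
\end{equation}

\begin{lemma}[Progress in one round]\label{lem:progress}
Let $e_j^+$ be the value of $e_j$ after line 5. Then
\[
\E\avg\Psi(e_j^+)\le(1-\vartheta^2/H)\avg\Psi(e_j)+\mathcal E+\kappa^2KT/b .
\]
\end{lemma}

\begin{proof}
If $\|w\|>R$, then $f_j(w)\ge f_j(w_j^*)+1/2\ge f_j(0)$. By convexity, $\clip_R$ therefore never increases $f_j$. The sample in line 5 is independent of $P_+$, which has rank at most $KT$. So smoothness gives
\[
\E[e_j^+\mid P_+]\le e_j-\|P_+g_j\|^2+\kappa^2KT/b .
\]
By \eqref{eq:cond}, $c_j\|P_+g_j\|^2\ge\|P_+\bar g_j\|^2/\kappa$. Bound $\Psi$ by its tangent at $e_j$, and apply \eqref{eq:phi2} with $v=\bar e_j$, $u=c_j\|P_+g_j\|^2$ and $\theta=\vartheta$. Writing $F=\avg\varphi(\bar e_j)$, we obtain
\[
\E\avg\Psi(e_j^+)\le\avg\Psi(e_j)-\vartheta\,\E B/\kappa+\vartheta^2F+\kappa^2KT/b .
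\]
By \eqref{eq:cond} again, $F\le\kappa A$. Lemma~\ref{lem:capture} then gives $\E B/\kappa\ge2\vartheta F-\mathcal E$. Substitute this and use $F\ge\avg\Psi(e_j)/H$, which follows from \eqref{eq:Psi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
\emph{Privacy.} The function $\phi_j(D)=-\varphi(\|D^{1/2}y_j\|^2)$ is convex in $D$, and it is $2sG$-Lipschitz in $D^{1/2}$ because $\|y_j\|\le G$. Given the earlier messages, it depends on no data other than $S_j$. Theorem~\ref{thm:root} and composition show that the $T$ messages are $(\eps,\delta)$-DP.

\emph{Utility.} Initially $\Psi(e_j)\le1$. Iterating Lemma~\ref{lem:progress} and using \eqref{eq:Psi}, the final iterates satisfy
\begin{equation}\label{eq:B4}
\E\avg\varphi(\bar e_j)\le\frac1m+\frac H{\vartheta^2}\Big(\mathcal E+\frac{\kappa^2KT}b\Big)=\tO\Big(\frac km+\frac{kd}{nm}+s\,\omega\Big).
\end{equation}

Call owner $j$ \emph{good} if all $T$ of her sampling errors in line 6 have norm at most $G/2$. This fails with probability at most $T(nmd)^{-3}$. Since $\Delta_j\le R+1$ always, the failure contributes $\tO(1/m)$ to $\E\Delta_j$ and $\E\Delta_j^2$.

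An exact gradient step contracts the distance to $w_j^*$ by a factor $1-1/\kappa$. So a good owner has $\|\tilde w_j-w_j^*\|\le1/m+\kappa G/2\le\kappa G$, and the ball in the last line contains $w_j^*$. For such an owner,
\[
\Delta_j\le\min\{\|w_j-w_j^*\|,\ 2\kappa G\}.
\]
It follows that $\Delta_j=\tO(\rho)$ and $\Delta_j^2\le4\kappa^2\bar e_j$. Now \eqref{eq:phi1} and \eqref{eq:B4} prove \eqref{eq:huber}.

For $s=\rho$, a good owner has $\Delta_j^2\le\tO(1)\min\{\Delta_j^2,s\Delta_j\}$, and every owner's excess loss is at most $\Delta_j^2/2$. For the mean distance, use $\Delta_j\le s+\min\{\Delta_j^2,s\Delta_j\}/s$. Both claims follow from \eqref{eq:huber}, \eqref{eq:dominate} and the bound $\Delta_j=\tO(\rho)$ for good owners.
\end{proof}

\subsection{Discussions}

Huang et al.\ \cite{HJL23} compare joint-DP with learning individually and with non-private collaboration. The table makes this comparison for the excess loss in Setting B, with $k\le m\le d$. Logarithms and the trivial bound $1$ are omitted. The middle entry is the usual low-rank rate; see, for example, \cite{KLT11}.
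\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
Learning individually & Collaboration without privacy & Collaboration with joint-DP\\
\hline
$1$ & $\frac km+\frac{kd}{nm}$ & $\frac km+\frac{kd}{\eps n\sqrt m}$\\
\hline
\end{tabular}
\end{center}
With the lower bounds below, this gives three thresholds when $k\ll m\le d$. Private collaboration starts to help at $n\approx kd/(\eps\sqrt m)$. The mean distance reaches its value for a known representation at $n\approx d\sqrt k/\eps$. The excess loss does so only at $n\approx d\sqrt m/\eps$. The last two differ because a small group of owners may share a direction that nobody else uses. Privacy prevents them from learning it, and their errors dominate the squared loss.

\section{Lower Bounds}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\kappa_0>0$ such that the following holds for $\eps\le1$, $\delta\le\eps/\sqrt d$ and $\kappa\ge\kappa_0$. For every $(\eps,\delta)$ joint-DP algorithm, each of the three worst-case errors in Theorem~\ref{thm:informal} is at least $c$ times the stated rate. The bounds for Setting B hold both for Gaussian linear regression and for matrix completion.
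\end{theorem}

For $q\le d$, let $J\in\R^{d\times q}$ have as columns the normalized indicators of $q$ disjoint blocks of $\lfloor d/q\rfloor$ coordinates. Let $0<s\le1/2$ and $\tau=s/\sqrt q$. For $\theta\in[-\tau,\tau]^q$, consider two families $\mathcal P_\theta$.
\begin{itemize}
\item \emph{Regression:} $a\sim\mathcal N(0,I_d)$ and $y=\langle a,J\theta\rangle+\mathcal N(0,1)$.
\item \emph{Completion:} $i$ is uniform in $[d]$, and $y\in\{\pm1\}$ has mean $\mu_i=\sqrt d\,(J\theta)_i$.
\end{itemize}
In the second family $\mu_i^2\le2s^2\le1/2$. The Fisher information of one record is $I_q$ in the first family and $J^\top\mathrm{diag}(1/(1-\mu_i^2))J$ in the second. Both are at most $2I_q$.

\begin{lemma}[A small group cannot learn its parameter]\label{lem:group}
Let $\theta$ be uniform on $[-\tau,\tau]^q$. Suppose that $N$ owners draw their data from $\mathcal P_\theta$, and all remaining data are independent of $\theta$ and of these records. Suppose also that
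\[
s\le\frac1{60}\sqrt{\frac qm},\qquad N-1\le\frac{q}{60\,\eps s\sqrt m}.
\]
Let $\hat\theta$ be any function of the output that an $(\eps,\delta)$ joint-DP algorithm gives to one of the $N$ owners, where $\eps\le1$ and $\delta\le\eps/\sqrt d$. Then $X=\min\{\|\hat\theta-\theta\|,2s\}$ satisfies $\E X^2\ge s^2/6$ and $\E X\ge s/12$.
\end{lemma}

\begin{proof}
Number the group $1,\dots,N$, with owner $1$ receiving the output. Let $w=\clip_s(\hat\theta)$, so that $\|w-\theta\|\le X$. Let $\zeta_j$ be the gradient in $\theta$ of the log-likelihood of $S_j$. Given $\theta$, it has mean zero and covariance at most $2mI$.

For a smooth function $g$, integration by parts gives $\E[\theta_ig(\theta)]=\E[\frac12(\tau^2-\theta_i^2)\,\partial_ig(\theta)]$. Apply this to $g(\theta)=\E[w_i\mid\theta]$. In both families we may differentiate under the integral, since $w$ is bounded. Summing over $i$,
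\[
\E\langle w,\theta\rangle=\sum_{j=1}^N\E\langle w,v_j\rangle,\qquad v_j=\tfrac12\,\mathrm{diag}(\tau^2-\theta_i^2)\,\zeta_j .
\]
Put $\beta=s\tau^2\sqrt m$. Then $s\,\E\|v_j\|\le\beta\sqrt q$, which bounds the term $j=1$.

For $j\ne1$, let $w'$ be the value of $w$ after $S_j$ is replaced by an independent sample from $\mathcal P_\theta$. Given $\theta$, it is independent of $v_j$. Hence $\E\langle w',v_j\rangle=0$ and $\E|\langle w',v_j\rangle|\le\beta$. Given $\theta$ and both inputs, joint-DP makes $w$ and $w'$ indistinguishable. Apply this to the positive and negative parts of $\langle\cdot,v_j\rangle$, which are bounded by $s\|v_j\|$, and take expectations:
\[
\E\langle w,v_j\rangle\le\E\langle w',v_j\rangle+(e^\eps-1)\,\E|\langle w',v_j\rangle|+2\delta s\,\E\|v_j\|\le4\eps\beta .
\]
Since $\beta=s^3\sqrt m/q$, the two hypotheses give
\[
\E\langle w,\theta\rangle\le\beta\big(\sqrt q+4\eps(N-1)\big)\le s^2/12 .
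\]
Thus $\E X^2\ge\E\|\theta\|^2-2\E\langle w,\theta\rangle\ge s^2/3-s^2/6$. Finally, $X\ge X^2/(2s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use two choices of parameters, both satisfying the hypotheses of Lemma~\ref{lem:group}:
\[
\text{(I)}\ \ q=k,\ \ s=\frac{\min\{1,\sqrt{k/m}\}}{60},\ \ N=1;\qquad
\text{(II)}\ \ q=d,\ \ s=\frac\rho{60},\ \ N=\Big\lceil\frac d{\eps\rho\sqrt m}\Big\rceil .
\]
In (II), $kN/n\ge\omega/\rho$. Different groups always receive independent parameters. A lower bound on the error averaged over these parameters is also a lower bound on the worst-case error.

\emph{Setting B.} Use either family, with the losses in Appendix~\ref{app:examples}. Then $w_j^*=J\theta$ and $f_j(w)-f_j(w_j^*)=\frac12\|w-w_j^*\|^2$. Apply the lemma to $\hat\theta=J^\top\hat w_j$.

Under (I), every owner forms her own group, and all $w_j^*$ lie in the range of $J$. This gives $\E\avg\Delta_j^2=\Omega(\min\{1,k/m\})$ and $\E\avg\Delta_j=\Omega(\min\{1,\sqrt{k/m}\})$.

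Under (II), place $\min\{n,kN\}$ owners in at most $k$ groups of size at most $N$, and give the others $\theta=0$. The $w_j^*$ span at most $k$ dimensions. The groups contain at least a fraction $\min\{1,\omega/\rho\}$ of the owners. So $\E\avg\Delta_j^2=\Omega(\min\{\rho^2,\rho\,\omega\})$ and $\E\avg\Delta_j=\Omega(\min\{\rho,\omega\})$. Taking the larger of the bounds from (I) and (II) proves both claims.

\emph{Setting A.} Use the regression family with its labels multiplied by $\alpha/s$, for some $\alpha\in(0,1]$, and the loss $|\langle a,w\rangle-y|$. The minimizer is $w_j^*=(\alpha/s)J\theta$, of norm at most $\alpha$. With $\hat\theta=(s/\alpha)J^\top\hat w_j$,
\[
f_j(\hat w_j)-f_j(w_j^*)\ge\sqrt{\frac2\pi}\,\frac\alpha s\Big(\sqrt{1+\|\hat\theta-\theta\|^2}-1\Big)\ge\sqrt{\frac2\pi}\,\frac{\alpha X^2}{3s},
\]
where we used $X\le1$. By Lemma~\ref{lem:group}, each member of a group has expected excess loss $\Omega(\alpha s)$.

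Under (I), take $\alpha=1$, $U=J$ and $x_j=\theta_j/s$, where $\theta_j$ is owner $j$'s parameter. This gives $\Omega(\min\{1,\sqrt{k/m}\})$.

Under (II), divide all owners into $L=\lceil n/N\rceil$ groups of size at most $N$, and take $\alpha=\min\{1,\sqrt{k/L}\}$. Let the columns of $U$ be the $L$ group minimizers, and let $x_j$ be the basis vector of $j$'s group. Then $\|U\|_F^2\le L\alpha^2\le k$, so this is a valid benchmark. Since $L\le\max\{1,2n/N\}$, the excess loss is
\[
\Omega(\alpha\rho)=\Omega\big(\rho\min\{1,\sqrt{kN/n}\}\big)=\Omega\big(\min\{\rho,\sqrt{\rho\,\omega}\}\big).
\]
Again, take the larger of the two bounds.
\end{proof}

\section{Conclusion}

We have found the minimax rates, up to logarithmic factors, for learning personal models on a shared linear representation under joint-DP. One mechanism, perturbing the square root of an entropy-regularized solution, attains them for both Lipschitz and well-conditioned losses.

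Three questions remain. Our lower bounds protect whole owners, and smaller errors should be possible when only one of an owner's many users is protected, as in \cite{HJL23}. In Setting A the rate is optimal for norm-bounded representations, and we have not determined it for the smaller class of representations of rank $k$. Finally, the analysis does not extend to nonlinear feature maps.

\appendix

\section{Examples of Setting B}\label{app:examples}

\paragraph{Linear regression.}
Let $y=\langle a,w_j^*\rangle+\zeta$ and $h=\frac12(\langle a,w\rangle-y)^2$. Assume that $a$ and the independent mean-zero noise $\zeta$ are $O(1)$-sub-Gaussian, and that $I/\kappa\preceq\E\,aa^\top\preceq I$. The gradient is $a\cdot r$ with $r=\langle a,w-w_j^*\rangle-\zeta$. For $\|w\|\le1+\sqrt\kappa$, the residual $r$ is $O(\sqrt\kappa)$-sub-Gaussian. By Cauchy--Schwarz, the gradient has second-moment matrix at most $O(\kappa)I$. Its norm is a product of two sub-Gaussian variables, so it is sub-exponential with scale $O(\sqrt{\kappa d})$. Hence the centered gradient divided by $\kappa$ is standard once $\kappa$ exceeds a constant.

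\paragraph{Matrix completion.}
Let $M\in[-1,1]^{n\times d}$ have rank at most $k$. A record of owner $j$ is a uniform index $i\in[d]$ and a rating $y\in[-1,1]$ with mean $M_{ji}$. As in \cite{KLT11}, use $h(w,(i,y))=\frac12\|w\|^2-\sqrt d\,y\,w_i$. Then $w_j^*$ is the $j$th row of $M$ divided by $\sqrt d$, and $f_j(w)=\frac12\|w-w_j^*\|^2$ up to a constant. The gradient noise $w_j^*-\sqrt d\,y\,e_i$ has covariance at most $I$ and norm at most $2\sqrt d$, so $\kappa=2$ suffices. The quantity $\avg\Delta_j^2$ is the mean squared error per entry of the matrix with rows $\sqrt d\,\hat w_j$.

\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

A standard vector $\xi$ satisfies $(\E\|\xi\|^p)^{1/p}=O(p\sqrt d)$. Symmetrization, the Kahane--Khintchine inequality and Minkowski's inequality then give, for $p\ge2$,
\[
(\E\|\xi_j\|^p)^{1/p}\le Cp^{3/2}\sqrt{d/b},
\]
with an absolute constant $C\ge1$. Take $p=2+3\ln(nmd)$ and $G_b=2eCp^{3/2}\sqrt{d/b}$. For $q\le2$,
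\[
\E\big[\|\xi_j\|^q\mathbf 1\{\|\xi_j\|>G_b/2\}\big]\le(G_b/2)^{q-p}\,\E\|\xi_j\|^p\le G_b^qe^{-p},
\]
which proves the first claim.

The matrix Chernoff bound \cite[Theorem 5.1.1]{Tro15} states that independent matrices $0\preceq X_j\preceq LI$ satisfy $\E\|\sum_jX_j\|\le2\|\sum_j\E X_j\|+L\ln d$. Apply it to $X_j=\xi_j\xi_j^\top\mathbf 1\{\|\xi_j\|\le G_b/2\}$, for which $\E X_j\preceq I/b$. Bounding the discarded part by the first claim,
\[
\E\big\|\avg\xi_j\xi_j^\top\big\|\le\frac2b+\frac{G_b^2\ln d}n+\frac{G_b^2}{(nmd)^3}=\tO\Big(\frac1b+\frac d{nb}\Big).
\]
This proves the second claim. \qed

\end{document}
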